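# Constant Time Equals Stability for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are run on large graphs by sampling neighbors. Sato, Yamada and Kashima proved that a constant number of samples suffices for bounded, continuous networks that average their messages, and that no algorithm achieves this for several other common architectures. We determine what separates the two cases, and what sampling computes in the second.

Consider any message passing network with $L$ layers and $k$ message coordinates of $b$ bits each, with arbitrary message and update functions. We prove that sampling $\tilde O(Lkb/\eta^2)$ neighbors per node returns, with high probability, the *exact* output of the network on a graph that differs from the input in at most an $\eta$ fraction of each adjacency list. Consequently, such a network can be approximated in constant time if and only if it is stable under small changes of neighborhoods. We prove the analogous statements for real-valued messages on weighted graphs. Finally, we show that the resulting query complexity, of order $(k/\eta^2)^L$, is optimal up to logarithmic factors at every fixed depth and precision.

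## 1 Introduction

The exact output of a GNN at one node depends on its whole $L$-hop neighborhood, which in a social network or the Web graph may be too large to read. The standard remedy is neighbor sampling [2]. Sato et al. [1] gave it a constant time guarantee: if the inputs are bounded, the layers are Lipschitz and the messages are averaged, then $\tilde O(\varepsilon^{-2L})$ queries give error $\varepsilon$. They also gave counterexamples for unbounded inputs, normalization, ReLU gradients, max pooling, and graph convolutional networks (GCNs) with skewed degrees.

Suppose that a service classifies accounts with a network that uses max pooling, and samples neighbors to answer in real time. The counterexamples say that the answer can be wrong. They do not say when it is wrong, what it means in that case, or which property of the network is responsible.

We address these questions through backward error, in the sense of numerical analysis. We ask how far the *input* must move for the sampled output to become exactly correct. This distance turns out to be small for every architecture and every choice of weights. The sampled graph has lost almost all edges at each high-degree node, yet the network gives it the same output as some graph that has kept almost all of them.

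**Contributions:**

- Neighbor sampling has small backward error for every network of finite width and precision (Theorem 1). A calibrated sampler achieves the same for real-valued messages (Theorem 2).
- Constant time approximability is equivalent to stability, with polynomial bounds in both directions (Theorem 3). At finite precision this holds on simple undirected graphs, in the oracle model of [1].
- The query complexity is optimal at every fixed depth (Theorem 4).

**Table 1.** Query complexity at fixed depth $L$ and fixed confidence.

| Result | Message and update functions | Guarantee | Queries |
|---|---|---|---|
| Sato et al. [1] | bounded, Lipschitz, averaging | error $\varepsilon$ | $\tilde O(\varepsilon^{-2L})$ |
| Theorem 1 | arbitrary, $b$-bit messages | exact on an $\eta$-edit | $\tilde O((kb/\eta^2)^L)$ |
| Theorem 2 | arbitrary, real messages | exact on an $\eta$-reweighting | $\tilde O((k/\eta^2)^L)$ |
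| Theorem 4 | one network with 1-bit messages | either of the last two | $\Omega((k/\eta^2)^L)$ |

## 2 Related Work

### 2.1 Graph Neural Networks

The closest work is [1], whose problem and oracles we adopt. Later error bounds for scalable GNNs [3] and stability bounds for GNNs [4] also rest on Lipschitz assumptions. Perturbations with a budget for each node are a standard threat model in robustness certification [5].

Maehara and NT [6], building on Czumaj et al. [7], showed that a graph parameter is estimable in constant time exactly when it is uniformly continuous in a distance defined by the laws of sampled subgraphs. Our criterion refers only to edits of the input. It is false for general graph parameters (Proposition 5), and it holds for GNNs because their messages have finite width.

### 2.2 Sublinear Time Algorithms and Sampling

Parnas and Ron [8] simulate $L$ rounds of message passing with $\Delta^{O(L)}$ queries, where $\Delta$ is the maximum degree. For stable networks, we replace $\Delta$ by a quantity independent of the graph. The easy direction of Theorem 3, that few queries force stability, is a sensitivity argument of the kind found in [9].

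For scalar nested expectations with Lipschitz links, multilevel Monte Carlo has cost close to $\varepsilon^{-2}$ at fixed depth [10]. Theorem 4 shows that no such saving is possible when only stability is assumed.

Our proofs borrow several ideas. Theorem 1 combines concentration of measure [11] with the transcript counting used in adaptive data analysis [12]. Theorem 2 uses calibration of sample weights, as in survey sampling [13]. It also uses the mean-cross lemma of Zhu, Jiao and Steinhardt [14], which is the one-dimensional step of our Lemma 8. Theorem 4 uses the soft covering argument of information theory [15]. To our knowledge, the backward stability of neighbor sampling and the resulting characterization are new.

## 3 Background

### 3.1 Notations

A *graph* $G$ has $n$ nodes. Each node $u$ has a feature $x_u$ and an ordered list $\mathcal N(u)$ of $\deg(u)$ neighbors. Edges may be directed or repeated, so simple undirected graphs are a special case. We write $\mathrm{TV}$ for total variation distance, $\mu\psi$ for the integral of a function $\psi$ against a measure $\mu$, and $a_+=\max(a,0)$.

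### 3.2 Node Embedding Model

A *network* $F$ of depth $L$ and width $k$ computes

$$
z_u^{(0)}=(x_u,\deg(u)),\qquad
h_u^{(l)}=\bigoplus_{w\in\mathcal N(u)}M_l\big(z_u^{(l-1)},z_w^{(l-1)}\big),\qquad
z_u^{(l)}=U_l\big(z_u^{(l-1)},h_u^{(l)}\big),
$$

and outputs $F(G,v)=z_v^{(L)}$, an element of a normed space. Messages lie in $\mathbb R^k$. In each coordinate, $\oplus$ is either a sum or a maximum, and an empty aggregate is $0$. The functions $M_l$ and $U_l$ are arbitrary, and features and intermediate states may lie in arbitrary sets.

The network has *precision* $b$ if every message coordinate is an integer in $[0,2^b)$. The aggregates are exact and may be arbitrarily large. Since $U_l$ can undo offsets and scale factors, this covers messages stored in any fixed-point or floating-point format, with $b$ depending only on the format.

### 3.3 Examples of Models

States can carry the degree, so the model includes sum aggregation, mean aggregation and GCNs. Attention with any logits uses one extra coordinate per head for the softmax denominator. GraphSAGE-pool uses max coordinates. Normalization and a final decision rule are part of $U_l$.

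Gradients are covered as well. If a network with sum coordinates has $p$ parameters, then forward-mode differentiation, with any fixed convention at kinks, is a network of width $k(p+1)$.

### 3.4 Problem Formulation

As in [1], an algorithm is given $v$ and may query the degree, the feature or the $i$-th neighbor of any node. We count queries.

An **$\eta$-edit** of $G$ is obtained by overwriting, in each list $\mathcal N(u)$, at most $\eta\deg(u)$ entries with other entries of the same list. Nodes, features and degrees do not change.

More generally, $(G,v)$ and $(G',v)$ are **$\eta$-close** if they share a node set $H\ni v$ such that every $u\in H$ satisfies two conditions:

- It has the same feature and degree in both graphs.
- After reordering, its two lists hold the same element of $H$ in all but at most $\eta\deg(u)$ positions.

An $\eta$-edit is $\eta$-close to the original graph, with $H$ the set of all nodes.

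A *weighted graph* has a probability distribution $P_u$ on nodes in place of each nonempty list. A sum coordinate is then $\deg(u)$ times the $P_u$-mean of the messages, and a max coordinate is the maximum over the support of $P_u$. A neighbor query returns an independent draw from $P_u$. Every graph is a weighted graph, and the oracles of [1] can simulate these draws. An **$\eta$-reweighting** replaces each $P_u$ by a distribution $P'_u$ with $\operatorname{supp}P'_u\subseteq\operatorname{supp}P_u$ and $\mathrm{TV}(P_u,P'_u)\le\eta$.

For a class of inputs, we define two quantities.

- $\mathrm{err}_F(q)$ is the infimum of all $\varepsilon$ such that some algorithm with at most $q$ queries has error at most $\varepsilon$, with probability at least $2/3$, on every input in the class.
- $\omega_F(\eta)$ is the supremum of $\|F(G,v)-F(G',v)\|$ over $\eta$-close pairs in the class. For weighted graphs, the supremum is over $\eta$-reweightings.

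We call $F$ *constant time approximable* if $\mathrm{err}_F(q)\to0$ as $q\to\infty$, and *stable* if $\omega_F(\eta)\to0$ as $\eta\to0$.

## 4 Main Results

Throughout, $0<\eta,\delta<1$. Complete proofs are in Section 9.

### 4.1 Backward Stability of Neighbor Sampling

Algorithm 1 is neighbor sampling with one sample per node, shared by all layers. If the lists are shuffled beforehand, it samples uniformly without replacement.

> **Algorithm 1: neighbor sampling with fan-out $r$.**
>
> 1. For a node $u$ of positive degree, write $\deg(u)=t_ur+\rho_u$ with $1\le\rho_u\le r$. Split its list into $r$ *segments* of length $t_u$ and a final *tail* of length $\rho_u$.
> 2. If $t_u\ge1$, pick one uniform entry from each segment, independently, and give it multiplicity $t_u$. Keep the tail.
> 3. Let $\hat G$ be the resulting graph. Return $F(\hat G,v)$, generating only the part of $\hat G$ within distance $L$ of $v$.

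Each list of $\hat G$ has at most $2r$ distinct entries, so the algorithm makes at most $6(2r)^L$ queries.

**Theorem 1.** *There is a fan-out*

$$
r=O\Big(\frac{Lk\,\big(b+\log(2Lk/\eta)\big)+\log(1/\delta)}{\eta^2}\Big)
$$

*with the following property. For every network $F$ of depth $L$, width $k$ and precision $b$, and every input $(G,v)$, with probability at least $1-\delta$ there is an $\eta$-edit $G'$ of $G$ such that*

$$F(\hat G,v)=F(G',v).$$

*If $r$ is chosen for $\delta/n$ in place of $\delta$, then with probability at least $1-\delta$ a single $G'$ works for all nodes $v$.*

*Proof Sketch.* A node sees its sample only through $L$ short aggregates. Many other samples would therefore have produced the same aggregates. By concentration of measure, the true list can be cut into $t_u$ blocks that are, on average, close to such samples. Moving each block onto one of them changes few entries and reproduces all $L$ aggregates exactly. ∎

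### 4.2 Real-Valued Messages

A real number can encode an entire sample, so the preceding argument fails at infinite precision. Fresh samples in each layer do not help by themselves. A network may compute the same sum in two layers, and no graph can explain two different estimates of that sum. Algorithm 2 therefore adjusts each fresh sample to agree with the earlier layers.

At a node $u$, regard each message coordinate as a function $g$ of the neighbor. The *test* of a sum coordinate is $g$ itself. The *tests* of a max coordinate with computed value $\theta$ are $\mathbf 1[g>\theta]$ and $\mathbf 1[g\ge\theta]$. Let $\psi_u^l$ be the vector of all tests from layers $1,\dots,l$.

> **Algorithm 2: calibrated neighbor sampling.** Each reached node $u$ has independent samples $S_u^1,\dots,S_u^L$, each consisting of $r$ draws from $P_u$. Let $\hat P_u^l$ be the empirical distribution of $S_u^l$. For $l=1,\dots,L$, and each $u$ within $L-l$ sampled edges of $v$:
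>
> 1. If $l=1$, set $\nu_u^1=\hat P_u^1$. Otherwise let $\nu_u^l$ minimize $\mathrm{TV}(\nu,\hat P_u^l)$ over distributions $\nu$ on $S_u^1\cup\dots\cup S_u^l$ with $\nu\psi_u^{l-1}=\nu_u^{l-1}\psi_u^{l-1}$.
> 2. Compute layer $l$ at $u$ with $\nu_u^l$ in place of $P_u$.
>
> Return the final state of $v$.

Step 1 is a linear program whose size does not depend on the graph. It is feasible because $\nu_u^{l-1}$ satisfies the constraints. Ties are broken by a fixed rule. The algorithm makes at most $6(Lr)^L$ queries.

**Theorem 2.** *Let $F$ be any network of depth $L$ and width $k$. Put $D=Lk$ if all coordinates are sums, and $D=Lk\log(2Lk)$ otherwise. There is a fan-out*

$$
r=O\Big(\frac{L^2\big(D+L\log(2Lk/\eta)+\log(1/\delta)\big)}{\eta^2}\Big)
$$

*such that, for every weighted input $(G,v)$, with probability at least $1-\delta$ Algorithm 2 returns $F(G',v)$ for some $\eta$-reweighting $G'$ of $G$.*

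*Proof Sketch.* If two distributions nearly agree on all halfspaces, then moving a little mass in one makes their means exactly equal. This needs no bound on the messages. We apply it to link consecutive layers, and once more to link the last layer to $P_u$. ∎

### 4.3 Characterization of Constant Time Networks

We consider three settings:

- **(A)** finite precision, on all graphs;
- **(B)** finite precision, on simple undirected graphs;
- **(C)** real-valued messages, on weighted graphs.

Let $Q(\eta)$ be twice the query bound for $\delta=1/3$, taken from Theorem 1 in (A) and (B) and from Theorem 2 in (C).

**Theorem 3.** *In each setting, every network $F$ satisfies*

$$
\tfrac12\,\omega_F\Big(\frac1{5q}\Big)\le\mathrm{err}_F(q)\quad\text{for all }q\ge1,
\qquad
\mathrm{err}_F\big(Q(\eta)\big)\le\omega_F(\eta)\quad\text{for all }\eta .
$$

*In particular, $F$ is constant time approximable if and only if it is stable.*

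*Proof Sketch.* An algorithm with $q$ queries is unlikely to notice a change in a $1/(5q)$ fraction of each list, which gives the first inequality. The second follows from Theorems 1 and 2. In setting (B), we run Algorithm 1 on the unfolding tree, where an edit can be realized by a simple undirected graph. ∎

## 5 Inapproximability

The next theorem shows that the powers of both $k$ and $\eta$ are necessary.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that the following holds for all $L\ge1$, $\eta\le1/25$ and $k\ge C_0L^2\ln(L/\eta)$. Some network $F$ of depth $L$, width at most $k$ and precision $1$, with only sum coordinates, satisfies in all three settings*

$$
\omega_F(\eta)\le1
\qquad\text{and}\qquad
\mathrm{err}_F(q)\ge2\quad\text{for all } q<(c_0k/\eta^2)^L .
$$

*Proof Sketch.* Each node of a tree hides its label in a codeword, and each child carries one weakly biased coordinate of that codeword. The network can decode stably. An algorithm learns almost nothing about a label until it has learned the labels of order $k/\eta^2$ children. ∎

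An algorithm with the guarantee of Theorem 1 or 2, for $\delta\le1/3$, has error at most $1$ on this network. It therefore needs $(c_0k/\eta^2)^L$ queries. For sum coordinates and this range of $k$, Theorem 2 is optimal up to a factor depending only on $L$.

Our results require either finite precision or fractional weights. One of the two is necessary.

**Proposition 5.** *There is a network of depth $1$ and width $1$, with unbounded messages, such that on simple undirected graphs $\omega_F(\eta)\le\eta$ for all $\eta$ and $\mathrm{err}_F(q)\ge1/4$ for all $q$.*

*Proof Sketch.* One unbounded integer can store the histogram of the neighbors' features, and hence the number of distinct features. ∎

### 5.1 Discussion on Negative Results

Each counterexample in [1] changes the output by altering a vanishing fraction of one neighborhood. Theorem 3 shows that sensitivity to small changes of neighborhoods is the only obstruction to constant time approximation.

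Theorem 4 concerns stable networks and backward error. Its network is not Lipschitz with a fixed constant, so it does not address the optimal rate for that smaller class, about which [1] also asks.

## 6 Graph Embedding

A sum, mean or max readout is one more layer, computed at a new node whose list contains all nodes of $G$. Queries to this list are easy to simulate when $n$ is known. Theorems 1 and 2 therefore apply to graph embeddings with depth $L+1$. The edit or reweighting then also affects an $\eta$ fraction of the readout.

## 7 Practical Implications

- **Robust predictions are reproduced exactly.** If the predicted class of $v$ is the same on every $\eta$-edit of the given graph, Algorithm 1 returns that class with probability at least $1-\delta$. The network may be unstable on other inputs.
- **Sampling errors reveal attacks.** If Algorithm 1 changes a prediction with probability greater than $\delta$, then an adversarial $\eta$-edit exists. The algorithm does not construct it.
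- **Width and precision determine the fan-out.** At a given depth, the bound on backward error does not involve weight norms, attention temperature or the degree distribution.
- **Neighbor sampling is universal.** At finite precision, if any algorithm has worst-case error $\varepsilon$ with $q$ queries, then neighbor sampling with fan-out $\tilde O(Lkbq^2)$ has error at most $2\varepsilon$. In setting (B), the sampling is done on the unfolding tree.

## 8 Conclusion

Neighbor sampling computes the exact output of a GNN on a nearby graph, whatever the message and update functions are. This identifies the constant time networks with the stable ones and determines the worst-case cost of evaluating them. It remains open which undirected inputs admit a nearby undirected graph on the same node set that explains the sampled output.

## 9 Proofs

We use two published concentration results.

**Lemma 6.**

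(a) [11] *Let $f$ be a function of $r$ independent variables that changes by at most $1$ when one variable changes. Then $\Pr[f\le\mathbb Ef-s]\le e^{-2s^2/r}$ for all $s\ge0$.*

(b) [16] *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a family of subsets of a finite set, of VC dimension at most $d\ge1$. Let $\hat P$ be the empirical distribution of $r\ge C(d+\ln(1/\beta))/\alpha^2$ independent draws from $P$. Then, with probability at least $1-\beta$, $|\hat P(A)-P(A)|\le\alpha$ for all $A\in\mathcal A$.*

**Lemma 7.** *Let $B\subseteq\mathbb Z_t^r$ have density at least $p>0$, and let $d_H$ denote Hamming distance. There are $\zeta\in\mathbb Z_t^r$ and points $\xi^j\in B$, $j\in\mathbb Z_t$, such that*

$$
\sum_{j\in\mathbb Z_t}d_H(\zeta+j\mathbf 1,\ \xi^j)\le tr\sqrt{\frac{\ln(1/p)}{2r}} .
$$

*Proof.* Let $f(\xi)=d_H(\xi,B)$ for uniform $\xi$. Lemma 6(a) gives $p\le\Pr[f=0]\le e^{-2(\mathbb Ef)^2/r}$, so $\mathbb Ef\le\sqrt{r\ln(1/p)/2}$. If $\zeta$ is uniform, so is each $\zeta+j\mathbf 1$. Hence some $\zeta$ has $\sum_jf(\zeta+j\mathbf 1)\le t\,\mathbb Ef$. Let $\xi^j$ be a point of $B$ nearest to $\zeta+j\mathbf 1$. ∎

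### Proof of Theorem 1

In each layer, the aggregate of $r$ messages takes at most $\Lambda=(r2^b)^k$ values. Put $\beta=\delta/(L(2r)^L)$, and choose $r$ so that

$$
2r\eta^2\ \ge\ \ln(\Lambda^L/\beta)=Lk\ln(r2^b)+L\ln(2r)+\ln(L/\delta). \tag{1}
$$

An $r$ of the stated order suffices, because $r\ge2a\ln(2a)+2a'$ implies $r\ge a\ln r+a'$ for $a>0$.

Identify the sample of $u$ with a uniform point $\xi_u\in\mathbb Z_{t_u}^r$, and draw these points independently for all nodes. Nodes of degree at most $r$ have no sample and aggregate exactly throughout the proof.

**Step 1: a guarded run.** We define a modified run on the whole graph. Each node $u$ maintains a set $B_u^l\subseteq\mathbb Z_{t_u}^r$ of density at least $\beta\Lambda^{-l}$, starting from $B_u^0=\mathbb Z_{t_u}^r$.

Suppose the guarded states of layer $l-1$ are defined. For $\xi\in\mathbb Z_{t_u}^r$, let $\phi_u^l(\xi)$ be the aggregate of the layer-$l$ messages to $u$ from the $r$ entries selected by $\xi$. The values of $\phi_u^l$ split $B_u^{l-1}$ into at most $\Lambda$ classes. Call a class *heavy* if its density is at least $\beta\Lambda^{-l}$, and *light* otherwise. At least one class is heavy.

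If $\xi_u$ lies in a heavy class, let $B_u^l$ be that class. Otherwise choose a heavy class by a fixed rule, and say that $u$ is *overridden*. Let $a_u^l$ be the value of $\phi_u^l$ on $B_u^l$. Node $u$ then updates its state with the aggregate of $t_u$ copies of $a_u^l$ and the messages from its tail.

**Step 2: the guarded run is exact on an $\eta$-edit.** Apply Lemma 7 to $B_u^L$, obtaining $\zeta$ and points $\xi^j$. In segment $i$ of $\mathcal N(u)$, write into position $\zeta_i+j$ the original entry at position $\xi_i^j$. As $j$ ranges over $\mathbb Z_{t_u}$, every position is written exactly once. By (1), at most $\eta t_ur\le\eta\deg(u)$ entries change. Doing this at every node gives an $\eta$-edit $G'$. Note that tails are untouched and entries are copied only within segments.

The new list of $u$ consists of its tail and the $t_u$ samples $\xi^j$. Since $\xi^j\in B_u^L\subseteq B_u^l$, we have $\phi_u^l(\xi^j)=a_u^l$ for all $j$ and $l$. By induction on $l$, the exact states on $G'$ equal the guarded states at all nodes.

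**Step 3: overrides are rare.** Fix $u$ and the samples of all other nodes. The guarded run depends on $\xi_u$ only through the classes chosen at $u$. As $\xi_u$ varies, there are therefore at most $\Lambda^{l-1}$ possible sequences $(B_u^1,\dots,B_u^{l-1})$, and each determines at most $\Lambda$ classes at layer $l$. The light classes among all of these have total density at most $\Lambda^l\cdot\beta\Lambda^{-l}=\beta$.

If $u$ is first overridden at layer $l$, then $\xi_u$ lies in one of these light classes. Hence

$$
\Pr\big[u\text{ is overridden}\ \big|\ (\xi_w)_{w\ne u}\big]\le L\beta. \tag{2}
$$

**Step 4: conclusion.** Let $X$ be the set of nodes within distance $L-1$ of $v$ in $\hat G$, so that $|X|\le(2r)^L$. A shortest path to $u$ does not use the list of $u$, so the event $u\in X$ is determined by $(\xi_w)_{w\ne u}$. By (2),

$$
\Pr[\text{some }u\in X\text{ is overridden}]\le L\beta\sum_u\Pr[u\in X]\le\delta .
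$$

Suppose no node of $X$ is overridden. By induction on $l$, the guarded run and the exact run on $\hat G$ agree at layer $l$ on all nodes within distance $L-l$ of $v$. Thus $F(\hat G,v)=F(G',v)$.

For the last claim, replace $\delta$ by $\delta/n$ and sum (2) over all nodes. ∎

**Lemma 8.** *Let $\mu,\nu$ be distributions on a finite set, let $\psi$ map this set to $\mathbb R^K$, and let $0\le\alpha<1$. Suppose that $|\mu(A)-\nu(A)|\le\alpha$ for every set $A=\{\langle a,\psi\rangle>s\}$ with $a\in\mathbb R^K$ and $s\in\mathbb R$. Then some distribution $\tilde\mu$ on $\operatorname{supp}\mu\cup\operatorname{supp}\nu$ satisfies $\mathrm{TV}(\tilde\mu,\mu)\le\alpha$ and $\tilde\mu\psi=\nu\psi$.*

*Proof.* Let $Z_\mu$ be the set of vectors $\mu'\psi$, where $0\le\mu'\le\mu$ has total mass $1-\alpha$. Define $Z_\nu$ likewise. Both sets are nonempty, compact and convex. We claim that they intersect.

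Fix $a$ and put $f=\langle a,\psi\rangle$. Let $\kappa_\mu(s)=\min\{y:\mu(f\le y)\ge s\}$ be the quantile function, and define $\kappa_\nu$ likewise. The hypothesis gives $\kappa_\nu(s)\le\kappa_\mu(s+\alpha)$ for $0<s\le1-\alpha$. Hence

$$
\min_{z\in Z_\nu}\langle a,z\rangle=\int_0^{1-\alpha}\kappa_\nu\ \le\ \int_\alpha^1\kappa_\mu=\max_{z\in Z_\mu}\langle a,z\rangle .
$$

This holds for every $a$, so no hyperplane strictly separates the two sets, and the claim follows. Choose $\mu'$ and $\nu'$ with $\mu'\psi=\nu'\psi$, and set $\tilde\mu=\mu'+(\nu-\nu')$. Both $\tilde\mu$ and $\mu$ dominate $\mu'$, so $\mathrm{TV}(\tilde\mu,\mu)\le\alpha$. ∎

### Proof of Theorem 2

**Step 1: good samples.** Fix a node $u$, and suppose the states of layers $0,\dots,l-1$ are defined at all nodes. They determine $K=lk$ message coordinates $g_1,\dots,g_K$ as functions of the neighbor. Let $\mathcal A_u^l$ consist of all sets $\{f>s\}$, where $f$ is a linear combination of

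- the functions $g_i$, for the sum coordinates, and
- the functions $\mathbf 1[g_i>\theta_i]$ and $\mathbf 1[g_i\ge\theta_i]$, for the max coordinates, with one arbitrary threshold $\theta_i$ for each.

These families increase with $l$. Moreover, $\mathcal A_u^l$ contains every set $\{\langle a,\psi_u^l\rangle>s\}$, whichever maxima are computed.

Without max coordinates, the VC dimension of $\mathcal A_u^l$ is at most $K+1$. In general, on $N$ points the thresholds give at most $(2N+1)^K$ patterns. For each pattern, halfspaces in dimension at most $2K$ give at most $(N+1)^{2K+1}$ subsets, by Sauer's lemma. Shattering therefore requires $2^N\le(2N+1)^{3K+1}$. In both cases the VC dimension is $O(D)$.

Put $\alpha=\eta/(2L)$ and $\beta=\delta/(L(Lr)^L)$. Call $S_u^l$ *good* if $|\hat P_u^l(A)-P_u(A)|\le\alpha$ for all $A\in\mathcal A_u^l$. By Lemma 6(b), for an $r$ of the stated order, a fresh sample is good with probability at least $1-\beta$.

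Define a guarded run of Algorithm 2 at all nodes, layer by layer. In this run, every sample that is not good is replaced by a good one, chosen by a fixed rule.

**Step 2: the guarded run is exact on an $\eta$-reweighting.** Fix $u$ and omit it from the notation. We claim that

$$
\mathrm{TV}(\nu^l,\hat P^l)\le2(l-1)\alpha. \tag{3}
$$

This is clear for $l=1$. Assume it for $l-1$. On $\mathcal A^{l-1}$, both $\hat P^{l-1}$ and $\hat P^l$ are within $\alpha$ of $P$. Hence $\nu^{l-1}$ and $\hat P^l$ differ by at most $2(l-1)\alpha$ on $\mathcal A^{l-1}$. Lemma 8, applied to $\hat P^l$, $\nu^{l-1}$ and $\psi^{l-1}$, gives a feasible point of the linear program within this distance of $\hat P^l$. This proves (3).

It follows that $\nu^L$ and $P$ differ by at most $(2L-1)\alpha<\eta$ on $\mathcal A^L$. Lemma 8 now gives a distribution $P'$ on $\operatorname{supp}P$ with $\mathrm{TV}(P',P)\le\eta$ and $P'\psi^L=\nu^L\psi^L$. By the calibration constraints, $P'\psi^l=\nu^l\psi^l$ for every $l$.

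Thus $P'$ and $\nu^l$ give the same aggregate in layer $l$. This is immediate for a sum coordinate. For a max coordinate $g$ with computed value $\theta$, we have $P'(g>\theta)=0$ and $P'(g\ge\theta)>0$, so its maximum under $P'$ is also $\theta$.

Let $G'$ use $P'_u$ at every node. By induction on the layers, the exact states on $G'$ are the guarded states.

**Step 3: conclusion.** Let $X$ be the set of nodes within $L-1$ edges of $v$ along the originally drawn samples. Then $|X|\le(Lr)^L$. Condition on all original samples except $S_u^l$. This determines both $\mathcal A_u^l$ and the event $u\in X$, and $S_u^l$ is replaced with conditional probability at most $\beta$. Hence some sample in $X$ is replaced with probability at most $L\beta\,\mathbb E|X|\le\delta$. Otherwise, Algorithm 2 and the guarded run have the same output at $v$. ∎

### Proof of Theorem 3

**The first inequality.** Let $\eta=1/(5q)$, and take an algorithm with $q$ queries and error $\varepsilon$. For a pair $(G,v)$, $(G',v)$ as in the definition of $\omega_F(\eta)$, we couple the two runs so that they differ with probability at most $0.3$. Since $0.3+1/3+1/3<1$, some output is then within $\varepsilon$ of both $F(G,v)$ and $F(G',v)$. This gives $\omega_F(\eta)\le2\varepsilon$.

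Both runs use the same internal randomness. In setting (C), couple each pair of neighbor draws optimally. The runs differ with probability at most $q\eta=1/5$.

In settings (A) and (B), first align the two lists of each $u\in H$. Call a position *shared* if it holds the same element of $H$ in both. Apply the same uniform permutation to both lists, independently for each $u$. Then pad both graphs with identical isolated nodes to a common large size, and rename the nodes of both by the same uniform permutation. None of this changes the values of $F$.

The two runs agree until the algorithm reads an unshared position or guesses the unseen name of a node that is not padding. With enough padding, a guess succeeds with total probability at most $1/20$. A list of length $d<1/\eta$ has no unshared position. In a longer list, each newly read position is unshared with conditional probability at most

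$$
\frac{\eta d}{d-q}\le\frac{\eta}{1-q\eta}=\frac1{4q}.
$$

The total probability is at most $1/4+1/20=0.3$.

**The second inequality.** In settings (A) and (C), it follows directly from Theorems 1 and 2.

In setting (B), let $T$ be the tree of non-backtracking walks from $v$ of length at most $L+1$. Each walk carries the feature of its endpoint. Denote the root by $o$. By induction on $l$, a walk of length at most $L-l$ has the same layer-$l$ state as its endpoint. Hence $F(T,o)=F(G,v)$.

Order the list of each non-root node of $T$ as in $G$, but with the parent swapped into the last position. A neighbor query to $T$ can be simulated with at most two queries to $G$: if the requested position holds the parent, read the last position instead.

Run Algorithm 1 on $T$. With probability at least $2/3$, it returns $F(T',o)$ for the $\eta$-edit $T'$ constructed in the proof of Theorem 1. Parents lie in the tails. Thus each non-root node of $T'$ lists its parent exactly once, and all other entries are children, possibly repeated.

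Build a simple undirected tree $T''$ from the root down, giving each copy of $u$ a new child for every child entry in the list of $u$ in $T'$. The map from copies to originals preserves features and lists, so $F(T'',o)=F(T',o)$. Let $H$ consist of the nodes reached from $o$ through unchanged child positions, identified with their copies. This set shows that $(T,o)$ and $(T'',o)$ are $\eta$-close. The output is therefore within $\omega_F(\eta)$ of $F(G,v)$. ∎

### Proof of Theorem 4

Put

$$
m=\lfloor k/6\rfloor,\qquad \gamma=25\eta,\qquad R=\Big\lfloor \frac{m}{40\gamma^2}\Big\rfloor,\qquad \tau=2me^{-m/80}.
$$

For large $C_0$ and small $c_0$, the integer $m$ exceeds any given absolute constant, $R\ge c_0k/\eta^2$, and

$$
\tau\,(3R^L)^L\le1/10. \tag{4}
$$

Indeed, (4) follows from $m/80\ge\ln(20m)+L\ln3+L^2\ln(m/\eta^2)$.

The set of *labels* is $Y=[m]\times\{\pm1\}$, and the *sign* of a label is its second component. For $c\in\{\pm1\}^m$, define a distribution on $Y$ by

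$$\mu_c(i,s)=\frac{1+\gamma sc_i}{2m}.$$

**Step 1: a code.** For each $y\in Y$, draw a list $\mathcal C_y$ of $J=\lceil e^{m/20}\rceil$ independent uniform codewords. Two codewords have Hamming distance below $m/4$ with probability at most $e^{-m/8}$. There are at most $8m^2e^{m/10}$ pairs. Hence, with probability greater than $1/2$, all pairs satisfy

$$
\mathrm{TV}(\mu_c,\mu_{c'})=\gamma\,d_H(c,c')/m\ge\gamma/4>6\eta. \tag{5}
$$

Let $\Pi_y=J^{-1}\sum_{c\in\mathcal C_y}\mu_c^{\otimes R}$, and let $\Pi=\mathbb E\,\Pi_y$, which does not depend on $y$. Every $c$ satisfies $\sum_y\mu_c(y)^2=(1+\gamma^2)/(2m)$. A variance bound and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\Pi_y-\Pi\|_1\le\sum_{x\in Y^R}\sqrt{\frac{\mathbb E_c\,\mu_c^{\otimes R}(x)^2}{J}}\le\sqrt{\frac{(1+\gamma^2)^R}{J}}\le e^{-m/80}.
$$

By Markov's inequality, $\sum_y\|\Pi_y-\Pi\|_1\le2\tau$ with probability at least $1/2$. We can therefore fix a code that satisfies both (5) and

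$$
\mathrm{TV}(\Pi_y,\Pi_{y'})\le\tau\quad\text{for all }y,y'\in Y. \tag{6}
$$

**Step 2: the network.** Features are labels. A state consists of the degree, a label and a *grade* in $\{0,1,2,3\}$. Initially, the label is the feature and the grade is $3$.

A message consists of the $6m$ bits "the sender has label $y$ and grade at least $j$", for $y\in Y$ and $j\in\{1,2,3\}$. Let $p_j(y)$ be the sum of such a bit divided by the receiver's degree, or $0$ at an isolated node. Call a codeword $c$ *$j$-supported* if

$$
\sum_y\big(\mu_c(y)-p_j(y)\big)_+\le(4-j)\eta .
$$

A $j$-supported codeword is also $1$-supported. Since $\sum_yp_1(y)\le1$, two $1$-supported codewords would have $\mathrm{TV}(\mu_c,\mu_{c'})\le6\eta$. By (5), there is at most one.

If such a codeword $c\in\mathcal C_y$ exists, the new label is $y$, and the new grade is the largest $j$ for which $c$ is $j$-supported. Otherwise the node takes grade $0$ and a fixed label. The output is the sign of the final label times $(\text{grade}-1)_+$.

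**Step 3: stability.** Take an $\eta$-close pair, or an $\eta$-reweighting with $H$ the set of all nodes. We claim that in every layer, a node $u\in H$ with grade $j\ge2$ in one graph has the same label and grade at least $j-1$ in the other.

This holds initially. If it holds in the previous layer, then the aggregates $p$ and $p'$ of $u$ in the two graphs satisfy

$$\sum_y\big(p_j(y)-p'_{j-1}(y)\big)_+\le\eta .$$

A codeword that is $j$-supported in the first graph is therefore $(j-1)$-supported in the second. This proves the claim.

If both final grades at $v$ are at most $1$, both outputs are $0$. Otherwise the labels agree and the grades differ by at most $1$. Hence $\omega_F(\eta)\le1$.

**Step 4: hard inputs.** Let $\mathcal T_l(y)$ be the following random labeling of the complete $\Delta$-ary tree of height $l$. The root has label $y$. An internal node with label $y'$ draws a uniform $c\in\mathcal C_{y'}$, and its children receive independent labels from $\mu_c$. Leaves show their labels as features, and all internal nodes have one fixed feature. We tell the algorithm the shape of the tree and count only its queries to leaf features.

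Take $\Delta$ so large that $1/(\Delta+1)\le\eta/2$ and the following holds with probability at least $0.99$. At every internal node of $\mathcal T_L(y)$, the empirical distribution of the children's labels is within $\eta/2$ of $\mu_c$ in total variation. This is possible because the failure probability at a node is exponentially small in $\Delta$, while the number of nodes is polynomial in $\Delta$.

On this event, induction shows that every node of height $l$ has its true label and grade $3$ after layer $l$. The output at the root is then twice the sign of $y$.

**Step 5: indistinguishability.** Let $\tau_l$ be the largest total variation distance between the transcripts on $\mathcal T_l(y)$ and $\mathcal T_l(y')$, over all $y,y'$ and all algorithms with fewer than $R^l$ queries. Transcripts include the internal randomness. Then $\tau_0=0$, and we claim that

$$
\tau_l\le\tau+2R^l\tau_{l-1}. \tag{7}
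$$

The subtrees of the root's children are exchangeable, so we may assume that the algorithm touches only the first $R^l$ of them. Fix a label $y_0$. The *lazy* version of a subtree with root label $y^*$ behaves as follows.

- It answers its first $R^{l-1}-1$ queries from a draw of $\mathcal T_{l-1}(y_0)$.
- At the next query it looks at $y^*$. From then on it answers from a draw of $\mathcal T_{l-1}(y^*)$ conditioned on the answers so far, or arbitrarily if those answers are impossible.

Making one subtree lazy changes the law of the transcript by at most $\tau_{l-1}$. To see this, condition on the labels of the root's children, and regard all other subtrees as internal randomness of the algorithm. Up to the switch, the two laws are within $\tau_{l-1}$ by definition. After the switch, their conditional laws coincide. Making all $R^l$ subtrees lazy therefore costs at most $R^l\tau_{l-1}$.

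When all subtrees are lazy, fewer than $R$ of their root labels are ever looked at. Given the root's codeword $c$, these labels are independent draws from $\mu_c$ in the order in which they are looked at. The transcript is thus a randomized function of one draw from $\Pi_y$, and this function does not depend on $y$. Now (6) gives (7).

By (7) and (4), $\tau_L\le\tau(3R^L)^L\le1/10$.

Suppose that an algorithm with fewer than $R^L$ queries has error below $2$ with probability at least $2/3$ on every input. Its output on $\mathcal T_L(y)$ has the sign of $y$ with probability at least $0.66$. Taking two labels of opposite signs gives $\tau_L\ge0.32$, a contradiction. The hard inputs are simple undirected trees, so the bound holds in all three settings. ∎

### Proof of Proposition 5

Let the features be positive integers, and let the message from $w$ to $u$ be $(\deg(u)+1)^{x_w}$. The digits of the sum in base $\deg(u)+1$ form the histogram of the neighbors' features. Let the output be the number of distinct features divided by $\deg(u)$, or $0$ at an isolated node. Changing one list entry changes this number by at most one, so $\omega_F(\eta)\le\eta$.

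Consider a star with an even number $d$ of leaves, under two distributions. In the first, the leaves carry a uniform permutation of $[d]$, and the output at the center is $1$. In the second, they carry a uniform $d/2$-subset of $[d]$, with each value appearing twice in uniformly random order, and the output is $1/2$.

Until a value repeats, the answers have the same law in both cases. With $q$ queries, a repetition has probability at most $q^2/(d-q)$, which tends to $0$ as $d\to\infty$. Hence $\mathrm{err}_F(q)\ge1/4$. ∎
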